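# An Ascending Chain Condition for the Solvability of the Regularized Newton Dynamics in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the regularized continuous Newton method $v\in A(x)$, $\lambda(t)\dot x+\dot v+v=0$ on a bounded time interval. The operator $A$ is maximal monotone, and $\lambda$ is measurable and lies between two positive constants. We determine the coefficients $\lambda$ for which the Cauchy problem has a solution in every Hilbert space, for every operator and all initial data. They are characterized by an ascending chain condition on the nonnegative solutions of a scalar linear equation. They need not give uniqueness, and they form a non-Borel subset of $L^1$. For $\lambda(t)=1+\kappa t\sin(1/t)$ near $t=0$, with $\kappa>0$, the condition holds if and only if $\kappa\le 2\pi$.

## 1 Introduction

The Levenberg–Marquardt regularization of Attouch and Svaiter [2] makes the continuous Newton method meaningful for any maximal monotone operator. Existence of trajectories was proved in [2] for an absolutely continuous coefficient. Attouch, Redont and Svaiter [1] extended it to coefficients of bounded variation, and Abbas [3] did the same for a system with two potentials. We know of no published existence theorem for general operators under a weaker hypothesis.

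These proofs rest on stability estimates, which give existence and uniqueness together. The two questions are nevertheless different. In finite dimension, Ascoli's theorem provides a trajectory for every measurable coefficient lying between two positive constants. In infinite dimension compactness is lost, but monotonicity often compensates for this loss. We therefore ask which coefficients guarantee that a trajectory *exists*, whatever the operator.

We give a necessary and sufficient condition. It shows that monotonicity can produce trajectories when uniqueness fails, and also that continuity of the coefficient is not enough, even for Lipschitz continuous, strongly monotone operators.

## 2 Preliminaries: Setting and Main Result

Fix $T>0$, $\Lambda\ge1$ and a measurable function $\lambda:[0,T]\to[1/\Lambda,\Lambda]$. Let $A$ be a maximal monotone operator on a real Hilbert space $H$, identified with its graph. We study
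$$v(t)\in A(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0,\qquad (x(0),v(0))=(x_0,v_0)\in A. \tag{1}$$
As in [1], a *strong solution* is an absolutely continuous pair $u=(x,v)$ that satisfies the inclusion everywhere, the equation almost everywhere, and the initial condition. Monotonicity gives $\langle\dot x,\dot v\rangle\ge0$ a.e. Hence $\langle v,\dot v\rangle\le0$ and $\lambda^2\|\dot x\|^2+\|\dot v\|^2\le\|v\|^2$, so that, for the Hilbert norm of $H\times H$,
$$\|\dot u\|\le\Lambda\|v_0\|\quad\text{a.e.} \tag{2}$$

**Definition 2.1** The coefficient $\lambda$ is *solvable* if (1) has a strong solution on $[0,T]$ for every $H$, every maximal monotone $A$ and every $(x_0,v_0)\in A$.

**Definition 2.2** A *mode* at $t_*\in[0,T[$ is a pair of real Lipschitz functions $(X,V)$ on some interval $[t_*,t_*+\delta]\subset[0,T]$, $\delta>0$, such that
$$\lambda\dot X+\dot V=0\ \text{ a.e.},\qquad X\ge0,\qquad V\ge0,$$
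and whose *size* $r=X+V$ vanishes at $t_*$ and nowhere else. An *ascending chain* at $t_*$ is an infinite sequence of modes at $t_*$ whose sizes satisfy, for every $n$,
$$r_n(t)=o(r_{n+1}(t))\quad\text{as }t\downarrow t_*.$$

**Theorem 2.1** *The coefficient $\lambda$ is solvable if and only if there is no ascending chain at any $t_*\in[0,T[$.*

The paper proceeds as follows.

1) Section 3 contains four lemmas on the scalar equation.

2) In Section 4 we turn an ascending chain into an operator on a separable Hilbert space for which (1) has no solution. The failure of Peano's theorem in infinite dimension goes back to Dieudonné [4], Yorke [5] and Godunov [6]. We borrow from [4] the idea of slightly perturbing every coordinate, and from [5] that of activating the coordinates one after another. Here $\lambda$ is prescribed, and the operator must be monotone and independent of time.

3) In Section 5 we extract an ascending chain from any failure of existence. The tools are a weighted form of the estimate in [1, Theorem 3.1], Edelstein's asymptotic centers [7], and the ordering argument of Brezis and Browder [8]. We also show that, for a solvable coefficient, trajectories can separate only at a countable set of times that is independent of the operator.

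4) In Section 6 we find the threshold $2\pi$ announced in the abstract. We then give a solvable coefficient for which uniqueness fails, and prove that solvability is not a Borel property.

Besides existence for smooth coefficients [2], we use three classical results.

* (Minty [9]) If $A$ is maximal monotone and $p,q>0$, then $(x,v)\mapsto px+qv$ maps $A$ onto $H$. If $R:H\to H$ is nonexpansive, then $\{\frac12(\xi+R\xi,\xi-R\xi):\xi\in H\}$ is maximal monotone.
* (Kirszbraun–Valentine [10]) A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.
* (Fan [11]) Let $\mathcal L$ be a real function on the product of a compact convex set and a convex set, affine in each variable and continuous in the first. Then $\max\inf\mathcal L=\inf\max\mathcal L$, the maximum being taken in the first variable.

## 3 The Scalar Equation

Set
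$$\mu=\frac{1-\lambda}{1+\lambda},\qquad \nu=\frac1{1+\lambda},\qquad \bar\mu=\frac{\Lambda-1}{\Lambda+1},$$
so that $|\mu|\le\bar\mu<1$ and $1/(2\Lambda)\le\nu\le1$. In the variables $r=X+V$ and $h=X-V$, the conditions $\lambda\dot X+\dot V=0$ and $X,V\ge0$ become
$$\dot r=\mu\dot h,\qquad |h|\le r. \tag{3}$$
A *profile* on $[s,t]\subset[0,T]$ is a Lipschitz pair $(r,h)$ satisfying (3) and $|\dot h|\le1$. Every mode has a positive multiple which is a profile. A profile remains one when it is prolonged by constants or multiplied by a number in $[0,1]$.

**Lemma 3.1** *Let $(r,h)$ be a profile on $[s,t]$ with $|h|\le\theta r$, where $0<\theta\le1$. There is a profile $(\tilde r,\tilde h)$ on $[s,t]$ such that*
$$|\tilde h|\le\theta\tilde r,\qquad \tilde h(s)=\tilde h(t)=0,\qquad \tilde r(s)=3\Lambda r(s),\qquad \tilde r(t)\ge r(t)/\Lambda.$$

*Proof* Let $s'$ be the first time $\tau$ at which $|h(\tau)|\le\tau-s$, with $s'=t$ if there is none. Then
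$$s'-s\le|h(s')|\le r(s)+\bar\mu(s'-s),$$
whence $s'-s\le\Lambda r(s)$. On $[s,s']$ replace $h$ by $\pm(\tau-s)$, keeping its sign, and call the result $h_1$. Put $r_1(\tau)=3\Lambda r(s)+\int_s^\tau\mu\dot h_1$. The integral has changed by at most $2(s'-s)$, so $r_1\ge r$. Also $|h_1|\le|h|$ and $h_1(s)=0$.

Let $t'$ be the first time at which $|h_1(t')|=t-t'$. Define $\tilde h$ by replacing $h_1$ on $[t',t]$ by $\pm(t-\tau)$, with the sign of $h_1(t')$, and put $\tilde r(\tau)=r_1(s)+\int_s^\tau\mu\dot{\tilde h}$. After $t'$, the function $|\tilde h|$ decreases at rate $1$ and $\theta\tilde r$ at rate at most $\bar\mu$. Thus $|\tilde h|\le\theta\tilde r$. Since $t-t'\le r_1(t')$,
$$\tilde r(t)\ge(1-\bar\mu)r_1(t')\ge\frac{1-\bar\mu}{1+\bar\mu}\,r_1(t)\ge\frac{r(t)}\Lambda. \qquad\square$$

The next lemma accounts for the term $v$ in (1).

**Lemma 3.2** *For every profile $(r,h)$ on $[s,t]$ there is a $1$-Lipschitz function $\phi:[s,t]\to[e^{-T},1]$, with $\phi(s)=1$, such that $(\hat r,\hat h)=(\phi r,\phi h)$ solves*
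$$\dot{\hat r}=\mu\dot{\hat h}-\nu(\hat r-\hat h). \tag{4}$$

*Proof* Let $\gamma=V/(\lambda X+V)\in[0,1]$ where $r>0$, and $\gamma=0$ elsewhere. Then $\gamma(r-\mu h)=\nu(r-h)$. Take $\phi(\tau)=\exp(-\int_s^\tau\gamma)$. $\square$

**Lemma 3.3** *Let $t_n$ decrease strictly to $t_*$, and let $(r_n,h_n)$ be a profile on $[t_{n+1},t_n]$. Put $\varepsilon_n=r_n(t_{n+1})$ and $\delta_n=r_n(t_n)$. If $\delta_n>0$, $\varepsilon_n=o(\delta_{n+1})$ and $\delta_{n+1}=o(\delta_n)$, then there is an ascending chain at $t_*$.*

*Proof* Apply Lemma 3.1, and scale down so that $\delta_n$ is replaced by exactly $\delta_n/\Lambda$. The hypotheses are preserved, so we may assume that $h_n$ vanishes at both endpoints. For $0<a<1$ and large $n$, define
$$\alpha_n=\frac{a^n\delta_n-a^{n+1}\delta_{n+1}}{\delta_n-\varepsilon_n}\sim a^n,\qquad \beta_n=a^{n+1}\delta_{n+1}-\alpha_n\varepsilon_n\sim a^{n+1}\delta_{n+1}.$$
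For large $n$, the pair $(\alpha_nr_n+\beta_n,\alpha_nh_n)$ is a profile with positive first component. It joins $(a^{n+1}\delta_{n+1},0)$ to $(a^n\delta_n,0)$. These profiles fit together into a mode at $t_*$, of size $r^a$ say. If $a<a'$, then $r^a/r^{a'}=O((a/a')^n)$ uniformly on $[t_{n+1},t_n]$. A strictly increasing sequence of values of $a$ gives the chain. $\square$

A *weight* on an interval is a pair of nonincreasing functions $p,q\ge1$ with $q/\Lambda\le p\le\Lambda q$. For $s<t$ and $\varepsilon\ge0$, put
$$\Gamma(s,t,\varepsilon)=\inf\Big\{\varepsilon q(s)+\int_s^t|p-\lambda q|\ :\ (p,q)\text{ is a weight on }[s,t]\Big\}.$$

**Lemma 3.4** *There is a profile on $[s,t]$ with $r(s)=\varepsilon$ and $r(t)\ge\Gamma(s,t,\varepsilon)/(2\Lambda)$.*

*Proof* For $g$ in the weak\* compact unit ball of $L^\infty(s,t)$, let
$$X(\tau)=\frac\varepsilon2+\int_s^\tau\nu g,\qquad V(\tau)=\frac\varepsilon2-\int_s^\tau\lambda\nu g.$$
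Then $\dot h=g$, and we have a profile exactly when $X,V\ge0$. For continuous $\alpha,\beta\ge0$, put $p(\tau)=1+\int_\tau^t\alpha$ and $q(\tau)=1+\int_\tau^t\beta$. Integration by parts gives
$$\mathcal L:=X(t)+V(t)+\int_s^t(\alpha X+\beta V)=\frac\varepsilon2\big(p(s)+q(s)\big)+\int_s^t\nu(p-\lambda q)g.$$
The infimum over $(\alpha,\beta)$ is $r(t)$ if $X,V\ge0$, and $-\infty$ otherwise. By the minimax theorem, some profile with $r(s)=\varepsilon$ satisfies
$$r(t)=\inf_{\alpha,\beta}\Big\{\frac\varepsilon2\big(p(s)+q(s)\big)+\int_s^t\nu|p-\lambda q|\Big\}.$$
Replacing $(p,q)$ by the weight $(\min(p,\Lambda q),\min(q,\Lambda p))$ increases none of $p$, $q$, $|p-\lambda q|$. Since $\nu\ge1/(2\Lambda)$, the result follows. $\square$

## 4 Nonexistence of Trajectories

**Theorem 4.1** *Suppose that there is an ascending chain at $t_*$. Then there are a maximal monotone operator $A$ on $\mathbb R\times\ell^2$ and data $(x_0,v_0)\in A$ such that (1) has no strong solution on $[0,t]$ for any $t\in\,]t_*,T]$.*

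*If all modes of the chain satisfy $|X-V|\le\theta(X+V)$ with the same $\theta\in\,]0,1[$, then $A$ can be taken everywhere defined, Lipschitz continuous and strongly monotone.*

*Proof* Take $\theta=1$ for the first assertion.

a) *Scalar data.* Scale the modes so that they are profiles $(r_n,h_n)$, $n\ge0$. Choose $t_n$ decreasing strictly to $t_*$, with $t_n$ in the domain of the $n$th mode, so fast that the numbers $\varepsilon_n=r_n(t_{n+1})$ and $\delta_n=r_n(t_n)$ satisfy
$$0<\varepsilon_n\le2^{-n}\delta_{n+1}. \tag{5}$$
Since $\delta_n\le T$, the sequence $(\varepsilon_n)$ is summable. On $I_n=[t_{n+1},t_n]$, Lemmas 3.1 and 3.2 give a solution $(\hat r_n,\hat h_n)$ of (4) with
$$|\hat h_n|\le\theta\hat r_n,\qquad \hat r_n(t_{n+1})=3\Lambda\varepsilon_n,\qquad \hat r_n(t_n)\ge e^{-T}\delta_n/\Lambda.$$
The function $\hat h_n$ vanishes on $\partial I_n$ and is Lipschitz with constant $L=1+T$.

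b) *The operator.* Let $(e_n)_{n\ge0}$ be the canonical basis of $\ell^2$. Let $P_n$ be the orthogonal projection onto the closed span $H_n$ of $\{e_j:j\ge n\}$. For $t\in I_n$ and $z\in\ell^2$, put
$$N(t,z)=\hat h_n(t)\frac{P_nz}{\|P_nz\|}\ \text{ if }\|P_nz\|>\hat r_n(t),\qquad N(t,z)=0\ \text{ if }t\in\partial I_n.$$
For unit vectors $\omega,\omega'$ and numbers with $|h|\le\theta a$, $|h'|\le\theta a'$, we have
$$\|h\omega-h'\omega'\|^2=(h-h')^2+hh'\|\omega-\omega'\|^2\le(h-h')^2+\theta^2\|a\omega-a'\omega'\|^2. \tag{6}$$
Also $|\hat h_n(t)|\le L\operatorname{dist}(t,\partial I_n)$. Hence, on the part of $I_n\times\ell^2$ where $N$ is defined,
$$\|N(t,z)-N(t',z')\|^2\le L^2|t-t'|^2+\theta^2\|z-z'\|^2. \tag{7}$$
By the Kirszbraun–Valentine theorem, $N$ extends to a map $I_n\times\ell^2\to H_n$ satisfying (7). Set $N(t,\cdot)=0$ for $t\notin\bigcup_nI_n$. Since $\|N(t,z)\|\le L\operatorname{dist}(t,\partial I_n)$ on $I_n$, inequality (7) holds on all of $[0,T]\times\ell^2$.

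An additional coordinate will serve as a clock. Let $\sigma(t)=\sigma_0\exp(-\int_0^t\nu)$, and let $\tau:\mathbb R\to[0,T]$ be the inverse of $\sigma$, prolonged by constants. For large $\sigma_0>0$, the function $\tau$ is $(\theta/L)$-Lipschitz. Then
$$R(s,z)=\big(0,N(\tau(s),z)\big)$$
is $\theta$-Lipschitz on $\mathbb R\times\ell^2$. Let $A$ be the maximal monotone operator associated with $R$ by Minty's theorem.

If $\theta<1$, the maps $I\pm R$ are bi-Lipschitz bijections. Two points of $A$ with parameters $\xi,\xi'$ satisfy $4\langle x-x',v-v'\rangle\ge(1-\theta^2)\|\xi-\xi'\|^2$. So $A$ has the additional properties claimed.

As initial data we take the point of $A$ with
$$x_0+v_0=\Big(\sigma_0,\ 4\Lambda e^T\sum_n\varepsilon_ne_n\Big).$$

c) *Absence of solutions.* Suppose that a solution exists on $[0,t_m]$ for some $m$. With $\xi=x+v$, equation (1) reads
$$\dot\xi=\mu\frac d{dt}R\xi-\nu(\xi-R\xi).$$
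The first component of $\xi$ is therefore $\sigma(t)$, and the second satisfies
$$\dot z=\mu\frac d{dt}N(t,z)-\nu\big(z-N(t,z)\big). \tag{8}$$
Fix $n\ge m$. Up to time $t_{n+1}$, the map $N$ takes its values in $H_{n+1}$. Thus the $n$th coordinate obeys $\dot z_n=-\nu z_n$, and
$$4\Lambda\varepsilon_n\le z_n(t_{n+1})\le4\Lambda e^T\varepsilon_n. \tag{9}$$
In particular, $\|P_nz\|>\hat r_n$ at time $t_{n+1}$. As long as this inequality persists in $I_n$, write $P_nz=a\omega$ with $a>0$ and $\|\omega\|=1$. Apply $P_n$ to (8), and separate the components orthogonal and parallel to $\omega$. Using (4), we find
$$(a-\mu\hat h_n)\dot\omega=0,\qquad \frac d{dt}(a-\hat r_n)=-\nu(a-\hat r_n).$$
Hence the strict inequality persists throughout $I_n$, the direction of $P_nz$ is constant there, and
$$\|P_nz(t_n)\|\ge e^{-T}\delta_n/\Lambda. \tag{10}$$

By (5), (9), and (10) for $n+1$,
$$|z_n|\le K2^{-n}\|P_{n+1}z\|,\qquad K=4\Lambda^2e^{2T},$$
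at time $t_{n+1}$. On each of $I_n,I_{n-1},\dots,I_m$, the vector $P_nz$ is only multiplied by a positive scalar. So the same inequality holds at time $t_m$, for every $n\ge m$. Consequently
$$\|P_mz(t_m)\|^2\le\|P_{n+1}z(t_m)\|^2\prod_{j=m}^n(1+K^24^{-j}).$$
The right-hand side tends to $0$ as $n\to\infty$, which contradicts (10). $\square$

**Remark 4.1** A single mode already produces nonuniqueness in $\mathbb R^2$. Scale it to a profile, prolong it by constants to $[0,T]$, and apply Lemma 3.2. By (6), the map $N(t,\pm\hat r(t))=\pm\hat h(t)$ satisfies (7) with $\theta=1$. Extend it to $[0,T]\times\mathbb R$ and define $A$ as above. Then $x+v=(\sigma,\pm\hat r)$ gives two distinct solutions of (1) with the same data.

## 5 Existence of Trajectories

### 5.1 Approximating Sequences

The *residual* of a Lipschitz curve $u=(x,v)$ is $\lambda\dot x+\dot v+v$.

**Lemma 5.1** *Let $u=(x,v)$ and $u'=(x',v')$ be $M$-Lipschitz curves in $A$ on $[s,t]$, with residuals $f$ and $f'$. Given a weight $(p,q)$, put $Z=p(x-x')+q(v-v')$. Then*
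$$\Lambda^{-1}q\|u-u'\|\le\|Z\|\le2\Lambda q\|u-u'\|, \tag{11}$$
$$\|Z(t)\|\le\|Z(s)\|+2M\int_s^t|p-\lambda q|+q(s)\int_s^t\|f-f'\|. \tag{12}$$

*Proof* Write $X=x-x'$ and $V=v-v'$. The inequality $\langle X,V\rangle\ge0$ gives (11), as well as $\langle Z,X\rangle\ge0$ and $\langle Z,V\rangle\ge0$. If $p,q$ are Lipschitz, then
$$\dot Z=\dot pX+(\dot q-q)V+(p-\lambda q)\dot X+q(f-f').$$
The first two terms have a nonpositive scalar product with $Z$, and (12) follows.

In general, prolong $p,q$ to the left by constants and average them over $[\tau-\eta,\tau]$. The averages are Lipschitz weights, have the same values at $s$, and converge to $p,q$ in $L^1$ as $\eta\to0$. Their values at $t$ are at least $p(t),q(t)$. Since $\|pX+qV\|$ is nondecreasing in $p$ and in $q$, we obtain (12). $\square$

Fix $A$ and $(x_0,v_0)\in A$. Set $M=\Lambda(\|v_0\|+1)$ and $C=2\Lambda M$. An *approximating sequence* $\mathbf u=(u_n)$ consists of $M$-Lipschitz curves $u_n:[0,T]\to A$ such that $u_n(0)\to(x_0,v_0)$ and the residuals tend to $0$ in $L^1$.

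From any point $(x,v)\in A$ with $\|v\|\le\|v_0\|+1$, and at any time $s<T$, there starts an $M$-Lipschitz curve in $A$ whose residual is as small as we wish in $L^1(s,T)$. Indeed, it suffices to solve the system with a smooth coefficient that takes values in $[1/\Lambda,\Lambda]$ and is close to $\lambda$ in $L^1$, and to use (2). In particular, approximating sequences exist.

For two such sequences define
$$\Delta_{\mathbf u,\mathbf u'}(t)=\limsup_{n,m\to\infty}\ \max_{[0,t]}\|u_n-u'_m\|,\qquad D_{\mathbf u}=\Delta_{\mathbf u,\mathbf u}.$$
By equicontinuity, the maximum and the upper limit may be interchanged. These functions are nondecreasing, $2M$-Lipschitz, and zero at $0$. Moreover, $\Delta$ is symmetric and satisfies the triangle inequality, so $D_{\mathbf u'}\le2\Delta_{\mathbf u,\mathbf u'}$.

If $D_{\mathbf u}(t)=0$, then $u_n$ converges uniformly on $[0,t]$, and the derivatives converge weakly in $L^2$. As $A$ is closed, the limit is a strong solution on $[0,t]$.

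Let $\Delta=\Delta_{\mathbf u,\mathbf u'}$. For a weight on $[s,t]$, Lemma 5.1 on the intervals $[s,\tau]$, $\tau\le t$, and the monotonicity of $q$ give
$$q(t)\Delta(t)\le C\Big(q(s)\Delta(s)+\int_s^t|p-\lambda q|\Big). \tag{13}$$
A *singular weight* is a weight on some interval $]0,b]$, possibly unbounded, for which
$$E(t):=\int_0^t|p-\lambda q|<\infty.$$
For such a weight, (13) yields
$$\liminf_{t\downarrow0}q(t)\Delta(t)=0\quad\Longrightarrow\quad q\Delta\le CE\ \text{ on }]0,b]. \tag{14}$$

### 5.2 Recentering

In this paragraph, limits of functions of $t$ are taken as $t\downarrow0$. The following lemma takes the place of compactness.

**Lemma 5.2** *Let $(p,q)$ be a singular weight such that $qD_{\mathbf u}$ is bounded near $0$. There is an approximating sequence $\mathbf u'$ such that $q\Delta_{\mathbf u,\mathbf u'}$ is bounded near $0$ and $qD_{\mathbf u'}\to0$.*

*Proof* Put $z_n=px_n+qv_n$. For fixed $t>0$, the function $y\mapsto\limsup_n\|z_n(t)-y\|^2$ is the sum of $\|y\|^2$ and a continuous convex function. It has a minimizer $c(t)$, the asymptotic center. Denoting the minimum by $\rho(t)^2$, we have
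$$\limsup_n\|z_n(t)-y\|^2\ge\rho(t)^2+\|y-c(t)\|^2\qquad(y\in H). \tag{15}$$
Taking $y=z_m(t)$ with $m\to\infty$ shows that $\rho\le2\Lambda qD_{\mathbf u}$. So $\rho$ is bounded near $0$. Choose $s_k\downarrow0$ with $\rho(s_k)\to\rho_0:=\liminf\rho$.

Let $(a_k,b_k)\in A$ satisfy $p(s_k)a_k+q(s_k)b_k=c(s_k)$. By (11),
$$\limsup_n\|(a_k,b_k)-u_n(s_k)\|\le\frac{\Lambda\rho(s_k)}{q(s_k)}\le2\Lambda^2D_{\mathbf u}(s_k).$$
Thus $(a_k,b_k)\to(x_0,v_0)$. For large $k$, let $u'_k$ be an $M$-Lipschitz curve in $A$ that equals $(a_k,b_k)$ on $[0,s_k]$ and has residual at most $1/(kq(s_k))$ in $L^1(s_k,T)$. These curves form an approximating sequence $\mathbf u'$.

Put $z'_k=px'_k+qv'_k$. For $t>s_k$, inequality (12) gives
$$\limsup_n\|z_n(t)-z'_k(t)\|\le\rho(s_k)+2ME(t)+1/k.$$
By (15),
$$\limsup_k\|z'_k(t)-c(t)\|^2\le\big(\rho_0+2ME(t)\big)^2-\rho(t)^2=:\chi(t)^2.$$
The definition of $\rho_0$ implies $\chi\to0$. Using (11), the triangle inequality through $c$, and the monotonicity of $q$, we conclude that
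$$q(t)D_{\mathbf u'}(t)\le2\Lambda\sup_{]0,t]}\chi,\qquad q(t)\Delta_{\mathbf u,\mathbf u'}(t)\le\Lambda\sup_{]0,t]}(\rho+\chi).\qquad\square$$

The new sequence may admit a further improvement with another weight. We now select a sequence for which this process has come to an end.

**Lemma 5.3** *There is an approximating sequence $\mathbf u$ with the following property. If $(p,q)$ is a singular weight and $qD_{\mathbf u}$ is bounded near $0$, then $qD_{\mathbf u}\le CE$ on the whole domain of the weight.*

*Proof* Write $\mathbf u'\preceq\mathbf u$ if every singular weight with $qD_{\mathbf u}\to0$ also satisfies $q\Delta_{\mathbf u,\mathbf u'}\to0$. Such a weight then satisfies $qD_{\mathbf u'}\to0$. By the triangle inequality, $\preceq$ is a preorder.

Every decreasing sequence $\mathbf u^1\succeq\mathbf u^2\succeq\cdots$ has a lower bound. To see this, use equicontinuity to choose $n_k\ge k$ such that
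$$\max_{[0,t]}\|u^k_{n_k}-u^j_{n_k}\|\le\Delta_{\mathbf u^k,\mathbf u^j}(t)+1/k\qquad(j\le k,\ 0\le t\le T),$$
and such that the initial error and the $L^1$ residual of $u^k_{n_k}$ are at most $1/k$. The approximating sequence $\mathbf w=(u^k_{n_k})_k$ satisfies
$$\Delta_{\mathbf w,\mathbf u^j}\le\sup_{k\ge j}\Delta_{\mathbf u^k,\mathbf u^j}+D_{\mathbf u^j}.$$
If $qD_{\mathbf u^j}\to0$, then (14) bounds the right-hand side by $2CE/q$. Hence $\mathbf w\preceq\mathbf u^j$.

Put $G_{\mathbf u}=\sup\{D_{\mathbf u'}:\mathbf u'\preceq\mathbf u\}$ and $\Psi(\mathbf u)=\int_0^TG_{\mathbf u}$. The function $G_{\mathbf u}$ is Lipschitz, and $G_{\mathbf u'}\le G_{\mathbf u}$ whenever $\mathbf u'\preceq\mathbf u$. Starting from any $\mathbf u^1$, choose $\mathbf u^{k+1}\preceq\mathbf u^k$ with
$$\Psi(\mathbf u^{k+1})\le\inf_{\mathbf u'\preceq\mathbf u^k}\Psi(\mathbf u')+1/k,$$
and let $\mathbf u$ be a lower bound. Every $\mathbf u'\preceq\mathbf u$ then has $\Psi(\mathbf u')=\Psi(\mathbf u)$, and therefore $G_{\mathbf u'}=G_{\mathbf u}$.

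Suppose that $qD_{\mathbf u}$ is bounded near $0$. If its lower limit is zero, (14) applies. Otherwise, the sequence $\mathbf u'$ of Lemma 5.2 satisfies $\Delta_{\mathbf u,\mathbf u'}=O(1/q)=O(D_{\mathbf u})$, so $\mathbf u'\preceq\mathbf u$. Every $\mathbf u''\preceq\mathbf u'$ has $qD_{\mathbf u''}\to0$, and hence $qD_{\mathbf u''}\le CE$ by (14). Thus
$$qD_{\mathbf u}\le qG_{\mathbf u}=qG_{\mathbf u'}\le CE.\qquad\square$$

### 5.3 The Existence Theorem

**Theorem 5.1** *If $\lambda$ is not solvable, there is an ascending chain at some $t_*\in[0,T[$.*

*Proof* Take an instance of (1) with no solution on $[0,T]$. By (2), the closedness of $A$ and Zorn's lemma, it has a noncontinuable solution on a closed interval $[0,t_*]$, where $0\le t_*<T$. We restart from its endpoint and shift time. Thus we may assume that $t_*=0$ and that there is no solution on any $[0,t]$ with $t>0$.

Let $D=D_{\mathbf u}$, with $\mathbf u$ given by Lemma 5.3. Then $D>0$ on $]0,T]$. We claim that
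$$\liminf_{s\downarrow0}\Gamma\big(s,t,\eta D(s)\big)\ge D(t)/C\qquad(0<t\le T,\ \eta>0). \tag{16}$$
Otherwise there are $\gamma<D(t)/C$, times $s_k\downarrow0$ and weights $(p_k,q_k)$ on $[s_k,t]$ with
$$\eta D(s_k)q_k(s_k)+\int_{s_k}^t|p_k-\lambda q_k|\le\gamma.$$
By (13), $q_kD\le C\gamma(1+1/\eta)$ on $[s_k,t]$. As $D$ is positive, Helly's theorem gives a subsequence converging pointwise on $]0,t]$ to a weight $(p,q)$ with $qD$ bounded. Fatou's lemma gives $E(t)\le\gamma$. Lemma 5.3 now yields $D(t)\le q(t)D(t)\le C\gamma$, a contradiction. This proves (16).

Put $t_0=T$. Using (16), choose successively $t_{n+1}\in\,]0,t_n/2[$ such that
$$D(t_{n+1})\le2^{-n}D(t_n),\qquad \Gamma\big(t_{n+1},t_n,2^{-n}D(t_{n+1})\big)\ge\frac{D(t_n)}{2C}.$$
After scaling down, Lemma 3.4 provides profiles on $[t_{n+1},t_n]$ with
$$r_n(t_{n+1})\le2^{-n}D(t_{n+1}),\qquad r_n(t_n)=\frac{D(t_n)}{4\Lambda C}.$$
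Lemma 3.3 applies. $\square$

Theorems 4.1 and 5.1 together prove Theorem 2.1.

**Corollary 5.1** *Let $\lambda$ be solvable. The set $B$ of times at which there is a mode is well ordered, hence countable. If, for some operator, two solutions of (1) on $[0,T]$ agree on $[0,t_*]$ with $t_*<T$, and on no larger interval, then $t_*\in B$.*

*Proof* Suppose that $(t_n)$ is a strictly decreasing sequence in $B$. Restrict or prolong a mode at $t_{n+1}$ to $[t_{n+1},t_n]$. After suitable scaling, these pairs satisfy the hypotheses of Lemma 3.3 with $\varepsilon_n=0$. This contradicts Theorem 2.1, so $B$ is well ordered.

If the two solutions differ at $t>t_*$, Lemma 5.1 gives $\Gamma(t_*,t,0)>0$. Lemma 3.4 gives a profile with $r(t_*)=0<r(t)$, which is a mode from the last zero of $r$ onwards. So $B$ meets $[t_*,t[$ for times $t$ arbitrarily close to $t_*$. Being well ordered, it contains $t_*$. $\square$

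## 6 Two Families of Regularization Coefficients

### 6.1 A Continuous Coefficient

**Theorem 6.1** *Let $\kappa>0$, $\kappa T<1$, and $\lambda(t)=1+\kappa t\sin(1/t)$ with $\lambda(0)=1$. Then $\lambda$ is solvable if and only if $\kappa\le2\pi$. For $\kappa>2\pi$, there are a Lipschitz continuous, strongly monotone operator on a separable Hilbert space and initial data for which (1) has no local solution.*

*Proof* If $g$ is continuous and periodic with mean $\bar g$, integration by parts gives, as $t\downarrow0$ and for $\beta>0$,
$$\int_t^T g(1/s)\frac{ds}s=\bar g\log\frac1t+O(1),\qquad \int_0^ts^{\beta-1}g(1/s)\,ds=\frac{\bar g\,t^\beta}\beta+O(t^{\beta+1}). \tag{17}$$
Note also that $\dot\lambda=-\kappa t^{-1}\cos(1/t)+O(1)$.

For a mode, $Z=\lambda X+V$ is comparable to $r$ and satisfies $\dot Z=\dot\lambda X\le(\dot\lambda^+/\lambda)Z$. Gronwall's inequality excludes modes at positive times. The negative part of the cosine has mean $1/\pi$, so
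$$\int_t^T\frac{\dot\lambda^+}\lambda=\frac\kappa\pi\log\frac1t+O(1).$$
A mode at $0$ therefore satisfies $r(t)\ge ct^{\kappa/\pi}$ near $0$, for some $c>0$. On the other hand, $\dot r=(1-\lambda)\dot X$ gives $r(t)=O(t^2)$. If $\kappa\le2\pi$, any mode thus has size comparable to $t^2$, and there is no ascending chain.

Let $\kappa>2\pi$. By approximating the indicator function of $\{\cos<0\}$, choose a smooth $2\pi$-periodic function $\psi$, with values in $]0,1]$, such that
$$m:=-\frac1{2\pi}\int_0^{2\pi}\psi(s)\cos s\,ds>\frac2\kappa.$$
Fix $\beta_0\in\,]2,\kappa m[$. For $2\le\beta\le\beta_0$, the functions $X(t)=t^\beta\psi(1/t)$ and $V(t)=-\int_0^t\lambda\dot X$ are Lipschitz. By (17),
$$V(t)=-\lambda(t)X(t)+\int_0^t\dot\lambda X=t^\beta\Big(\frac{\kappa m}\beta-\psi(1/t)+O(t)\Big).$$
Near $0$ this is a mode of size comparable to $t^\beta$. The ratio $V/X$ stays in a compact subset of $]0,\infty[$ independent of $\beta$. A strictly decreasing sequence of exponents gives an ascending chain to which the second part of Theorem 4.1 applies. $\square$

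**Remark 6.1** In this counterexample, replace $\lambda(t)$ by the continuous feedback $G(x,v)=\lambda(\tau(s))$, where $s$ is the first component of $x+v$. The equation $\dot s=-s/(1+\lambda(\tau(s)))$ forces $s=\sigma$, by separation of variables. So the closed-loop system has no solution either. The Lipschitz assumption in [1, Theorem 4.1] cannot be weakened to continuity, even if only existence is sought.

### 6.2 Coefficients Taking Two Values

Enumerate the nonnegative rationals as $w_1=0,w_2,\dots$, and let $W$ be a set of such rationals containing $0$. Form a sequence $(l_n)_{n\ge1}$ in successive rounds, where round $k$ lists, in order of index, those of $w_1,\dots,w_k$ that belong to $W$. For $I\subset W$ put $a_n(I)=\#\{j\le n:l_j\in I\}$, and define
$$d_n=2^{-a_n(W\cap[0,l_n])},\qquad t_n=2\sum_{j>n}d_j.$$
Round $k$ has at most $k$ terms, each with $d_n\le2^{-k}$. Hence $t_0\le4$. On $[0,4]$, set $\lambda_W=2$ on the intervals $]t_n+d_n,t_{n-1}[$, $n\ge1$, and $\lambda_W=1$ elsewhere.

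**Theorem 6.2** *The coefficient $\lambda_W$ always has a mode at $0$. It is solvable if and only if $W$ is well ordered by the usual order.*

*Proof* There are no modes at positive times, since $\lambda_W$ is constant just to the right of each of them.

a) Fix $w\in W$ and put $\rho_n=2^{-a_n(W\cap[0,w])}$. We construct a mode with $(X,V)(t_n)=(0,\rho_n)$. If $l_n>w$, keep $(X,V)$ constant on $[t_n,t_{n-1}]$. If $l_n\le w$, then $\rho_n\le d_n$ and $\rho_{n-1}=2\rho_n$. In this case, interpolate linearly between the values $(0,\rho_n)$, $(\rho_n,0)$, $(0,2\rho_n)$ at the times $t_n$, $t_n+d_n$, $t_{n-1}$. This defines a mode at $0$, of size $r^w$.

Each element of $W$ occurs infinitely often in $(l_n)$. Therefore $r^w=o(r^{w'})$ whenever $w'<w$ in $W$. A strictly decreasing sequence in $W$ thus gives an ascending chain.

b) Suppose that $W$ is well ordered. Take any mode at $0$, prolonged by constants and scaled so that $|\dot X|\le1$, and now put $\rho_n=r(t_n)$. We shall show that $\rho_n$ is comparable to $2^{-a_n(I)}$ for some initial segment $I$ of $W$.

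The function $r$ is constant on each interval where $\lambda_W=1$, and $r+X$ is constant on each interval where $\lambda_W=2$. Hence
$$\rho_{n-1}\le\min(2\rho_n,\ \rho_n+d_n).$$
For an initial segment $I$, put $y_n(I)=2^{a_n(I)}\rho_n$. Using the first bound when $l_n\in I$ and the second otherwise, we get
$$y_n(I)\le\liminf_{j\to\infty}y_j(I)+\sum_{j>n,\ l_j\notin I}2^{a_j(I)}d_j. \tag{18}$$
The sum $S(I)=\sum_{l_j\notin I}2^{a_j(I)}d_j$ is finite. Indeed, it is empty if $I=W$. Otherwise, with $w_i=\min(W\setminus I)$, each of its terms in round $k>i$ is at most $2^{-(k-i)}$.

The lower limit in (18) is zero for $I=\emptyset$, and at least $\rho_0>0$ for $I=W$. Let $I$ be the smallest initial segment for which it is positive. It remains to bound $y_n(I)$ from above.

Fix $n\ge1$, in round $k$ say. Let $w$ be the largest element of $I$ among $l_1,\dots,l_n$. Put $I'=W\cap[0,w[$ and $m_j=a_j(\{w\})$. Then $I'\subsetneq I$ and $a_n(I)=a_n(I')+m_n$. By (18) for $I'$,
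$$y_n(I)\le\sum_{j>n,\ l_j\ge w}2^{m_n+a_j(I')}d_j.$$
The terms with $l_j\notin I$ add up to at most $S(I)$. Each remaining term is at most $2^{m_n-m_j}$. If such a term lies in round $k+i$, where $i\ge0$, then $m_j-m_n\ge i-1$. Moreover, by the choice of $w$, its label $l_j$ is one of $w,w_k,\dots,w_{k+i}$. Thus
$$y_n(I)\le S(I)+\sum_{i\ge0}(i+2)2^{1-i}=S(I)+12,$$
as required.

If two modes with associated segments $I_1,I_2$ have sizes $r_1=o(r_2)$, then $I_2\subsetneq I_1$. A well-ordered set has no infinite strictly decreasing sequence of initial segments. So there is no ascending chain, and Theorem 2.1 applies. $\square$

**Corollary 6.1** *On $[0,4]$, let $\lambda=2$ on the intervals $]3\cdot2^{-n},4\cdot2^{-n}[$, $n\ge1$, and $\lambda=1$ elsewhere. Then (1) has a strong solution for every maximal monotone operator and all data, but uniqueness fails for some operator on $\mathbb R^2$.*

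*Proof* Take $W=\{0\}$ and use Remark 4.1. $\square$

**Corollary 6.2** *The solvable coefficients do not form a Borel subset of $L^1(0,T)$. The same is true of the solvable coefficients with values in $\{1,2\}$.*

*Proof* The criterion of Theorem 2.1 is invariant under dilations of time, so we may take $T=4$. Suppose that $W$ and $W'$ agree on $w_1,\dots,w_k$. The intervals coming from the first $k$ rounds then coincide up to a translation by $O(k2^{-k})$, and the other intervals have total length $O(k2^{-k})$. Hence $\|\lambda_W-\lambda_{W'}\|_{L^1}=O(k^32^{-k})$, and $W\mapsto\lambda_W$ is continuous for the product topology.

By the Lusin–Sierpiński theorem, the well-ordered sets of positive rationals do not form a Borel set. (In [12, Theorem 27.12] this is stated for linear orders on $\mathbb N$, which embed in the positive rationals in a Borel manner.) Theorem 6.2 completes the proof. $\square$

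## 7 Conclusion

For measurable coefficients lying between two positive constants, existence for all maximal monotone operators is decided by the scalar equation $\lambda\dot X+\dot V=0$. One mode is enough to destroy uniqueness, whereas it takes an infinite ascending chain of modes to destroy existence. By Corollary 6.2, this condition cannot be replaced by the finiteness or the vanishing of any Borel functional on $L^1$. Two questions remain open.

a) The operators of Section 4 are not constructed as subdifferentials. Our condition is sufficient for existence in convex minimization, but we do not know whether it is necessary there.

b) For a solvable coefficient, the proof of Theorem 5.1 perturbs the initial data as well as the coefficient. We do not know whether a solution can always be obtained as a uniform limit by smoothing the coefficient alone.
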